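\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\btot}{\beta_{\mathrm{tot}}}
\title{Mini-batch Temperature Ladders: The Critical Ratio Is Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which temperature ladders can be sampled exactly and quickly when each iteration reads only a mini-batch. For a posterior with two competing modes, a geometric ladder admits a polynomial-time sampler if and only if its ratio is at most two. Above two, every exact mini-batch sampler is exponentially slow, and we find the optimal exponent with its constant. Pairwise swaps are exponentially slow at every ratio. Our sampler, Centre-Of-Mass Exchange Tempering (COMET), instead trades one cold replica for a group of hotter ones. It reduces the number of replicas needed from polynomial to logarithmic. With polylogarithmically many replicas, its relaxation time is optimal up to logarithmic factors.
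\end{abstract}

\section{Introduction}

Parallel tempering samples a multimodal posterior by running replicas at several temperatures. Let $\mu(\theta)=\frac1n\sum_{i=1}^n l(x_i;\theta)$ be the average log likelihood, and take a flat prior on $\mathbb{R}^d$. A replica at temperature $T$ targets $\pi_w\propto e^{w\mu}$ with $w=n/T$. We call $w$ its \emph{weight}. A \emph{ladder} is a list of weights $\beta=\beta_1\ge\dots\ge\beta_K\ge1$, and the state $\omega=(\theta_1,\dots,\theta_K)$ has target
\[
\Pi=\pi_{\beta_1}\otimes\dots\otimes\pi_{\beta_K}.
\]

Li and Wong \cite{LW} tied temperature to batch size. Their MINT algorithm uses $m=n^\tau$ observations per iteration to target, approximately, the weight $n^\lambda$, where $\lambda<\tau$. Their MINTEE algorithm arranges such chains in a geometric ladder whose ratio is a free parameter, and they suggest doing the same for parallel tempering. The coldest chain of MINTEE still reads all the data.

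In this paper we ask: \emph{which ladders work if no iteration may read more than a mini-batch?} The difficulty is noise. A swap of replicas $k$ and $k+1$ between two modes has a log acceptance ratio whose mini-batch estimate has variance of order $(\beta_k-\beta_{k+1})^2/m$. This suggests spacing the weights $\sqrt m$ apart, which rules out geometric ladders when $\beta\gg\sqrt m$.

That conclusion is correct for pairwise swaps and wrong in general. The quantity that matters is the \emph{overhang}
\[
D=\max_k\Big(\beta_k-\sum_{j>k}\beta_j\Big).
\]
A mini-batch limits how much total weight can pass between modes in one iteration. A cold replica can still change mode if hotter replicas of nearly the same total weight go the other way, as when a binary counter passes from $1000$ to $0111$.

Our contributions are the following.
\begin{enumerate}
\item We give an exact sampler, COMET, for any ladder. It needs no knowledge of the modes and no pass over the data. For two modes whose log likelihoods differ by a function of variance $\sigma^2$, its relaxation time has exponent $\sigma^2D^2/(8m)$ (Theorem~\ref{thm:upper}).
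\item We prove a matching lower bound for all exact mini-batch samplers, reversible or not, when $m$ is large compared with the total weight (Theorem~\ref{thm:lower}). Geometric ladders therefore have a sharp threshold at ratio two.
\item For $\tau/2<\lambda<\tau$, polynomial time requires $\log_2(\beta/\sqrt m)+O(\log\log\beta)$ replicas, and this many suffice. Pairwise samplers need at least order $\beta/\sqrt{m\log\beta}$ (Corollary~\ref{cor:count}).
\item With polylogarithmically many replicas, COMET relaxes in $\beta^2/m$ iterations up to logarithmic factors, however many local modes there are (Theorem~\ref{thm:stock}). This rate is optimal. In the range above, no pairwise sampler attains it on any ladder.
\end{enumerate}

\section{Related work}

We group the closest results under three headings.

\textbf{Exact mini-batch tests.} The penalty method \cite{CD} corrects for Gaussian noise of known variance $v$. Between states of equal energy its acceptance rate decays like $e^{-v/8}$. Poisson mini-batching \cite{ZD}, TunaMH \cite{ZCD} and their extensions \cite{YW} are exact without normality. Our acceptance test is theirs, with a different centring. Control variates \cite{Cornish} reduce the noise by a Taylor expansion around a precomputed point. We also cancel the first two Taylor terms, but we cancel them between replicas.

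\textbf{Exchanges between replicas.} Mini-batch replica exchange has been built from approximate corrected tests \cite{Luo} and from variance reduction \cite{Deng1}. Deng et al.\ \cite{Deng2} study how noise raises the number of chains needed. These methods exchange two replicas at a time. With full data, the equi-energy jump \cite{KZW} and Houdayer's move \cite{Hou} travel far while changing the energy little or not at all, and QuanTA \cite{TR} rescales swaps around estimated modes. COMET may be viewed as an equi-energy move for every observation separately.

\textbf{Lower bounds.} Zhang, Cooper and De Sa \cite{ZCD} bound the expected batch size of an exact Metropolis--Hastings test on a worst-case target. Johndrow, Pillai and Smith \cite{JPS} show that subsampling often cannot reduce the total cost much below $n$. Both bounds are polynomial. Ours is exponential, holds for a given data set, and allows arbitrary joint moves of the ladder. We know of no earlier result that determines which ladders can be run on mini-batches.

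Several ideas in the proofs come from elsewhere. The link between $D$ and gaps among subset sums goes back to Kakeya \cite{Kak}. Nacu and Peres \cite{NP} observed that light-tailed sample sizes force analyticity in the sampling law. Our recursive paths resemble those for the East model \cite{AD}, and we discard rare configurations as in \cite{MT}.

\section{Centre-Of-Mass Exchange Tempering}

\subsection{The algorithm}

Let $P$ be the empirical distribution of the data, and write $Pg$ for the mean of $g$ under $P$. A \emph{mini-batch sampler with budget $m$} moves from $\omega$ as follows. It chooses a random number $N$, draws $X_1,\dots,X_N$ independently from $P$, and computes $\omega'$ by any randomized rule. It has no other access to the data, and
\begin{equation}\label{eq:budget}
\E[u^N\mid\omega]\le e^{m(u-1)}\qquad(u\ge1).
\end{equation}
This allows any batch of size at most $m$ and any Poisson batch of mean at most $m$. The sampler is \emph{exact} if, with the weights held fixed, it leaves $\Pi$ invariant for every data set of every size. For $\omega\sim\Pi$, its Dirichlet form and relaxation time are
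\[
\cE(f)=\tfrac12\E\big(f(\omega')-f(\omega)\big)^2,\qquad \trel=\sup_f\frac{\Var_\Pi f}{\cE(f)}.
\]

Let $\theta^*$ maximize $\mu$, and put $U=\mu(\theta^*)-\mu$ and $Z_w=\int e^{-wU}$. We always assume:
\begin{itemize}
\item[(A1)] Each $l(x;\cdot)$ is $C^2$, with $\|\nabla_\theta^2l\|\le M$ and $\big|l(x;\theta)+|\theta|^2/2\big|\le B$ for known $M$ and $B$.
\item[(A2)] $Z_w\le C_0w^{-d/2}$ for all $w\ge1$.
\end{itemize}
The quadratic term in (A1) plays the role of a bounded parameter domain, and $e^l$ need not be normalized in $x$. Condition (A2) holds if $\mu$ has finitely many global maxima, all nondegenerate. Other local maxima are unrestricted. For sharp constants and lower bounds we also use a two-mode condition.
\begin{itemize}
\item[(A3)] There are points $\theta^+=\theta^*$ and $\theta^-$, a partition $\mathbb{R}^d=A_+\cup A_-$, and $c_0>0$ with the following properties. The set $A_\pm$ contains the ball of radius $c_0$ about $\theta^\pm$, and $U(\theta)-U(\theta^\pm)\ge c_0|\theta-\theta^\pm|^2$ on $A_\pm$. Moreover,
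\[
\Delta:=U(\theta^-)\le1,\qquad \sigma^2:=\Var_P\big(l(\cdot;\theta^+)-l(\cdot;\theta^-)\big)\ge c_0^2.
\]
\end{itemize}
An example is the robust location fit $l(x;\theta)=-\theta^2/2+20e^{-(\theta-x)^2/2}$ with observations equally likely to be $\pm3$, where $\Delta=O_p(n^{-1/2})$. Throughout, $c$ and $C$ denote positive constants that depend only on $d$, the constants in the assumptions, and $\epsilon$ where it appears.

Each replica $k$ has a group $I_k$ of partners, chosen greedily. Scan $j=k+1,\dots,K$, and add $j$ whenever the total weight of the group stays at most $\beta_k$. Put $W_k=\sum_{j\in I_k}\beta_j$ and $\rho_k=\beta_k-W_k$. Only $I_K$ is empty. We claim that
\[
0\le\rho_k\le D.
\]
This is immediate if no index is skipped. If $j$ is the last skipped index, then $\rho_k+\sum_{i>j}\beta_i<\beta_j$, which again gives the claim. Let $J=\max(1,\max_k|I_k|)\le K$.

Algorithm~\ref{alg} exchanges replica $k$ with the centre of mass of its group and keeps the shape of the group fixed.

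\begin{algorithm}[htbp]
\caption{One iteration of COMET}\label{alg}
\begin{algorithmic}[1]
\STATE Pick $k$ uniformly from $\{1,\dots,K\}$.
\STATE If $k<K$, set $y=W_k^{-1}\sum_{j\in I_k}\beta_j\theta_j$ and $b=0$.
\STATE If $k=K$, draw $y\sim\mathcal N(0,I)$ and set $b=(|y|^2-|\theta_K|^2)/2$.
\STATE Propose $\theta_k'=y$ and $\theta_j'=\theta_k+(\theta_j-y)$ for $j\in I_k$, leaving the other replicas fixed.
\STATE Set $Q=\sum_{j\in I_k}\beta_j|\theta_j-y|^2$ and $G=4B\rho_k+2MQ$. Reject if $G>m/2$.
\STATE Let $g_0$ be the point nearest to $0$ in the interval with centre $\rho_k(|\theta_k|^2-|y|^2)/2$ and length $G$.
\STATE Define $g(x)=\sum_j\beta_j[l(x;\theta_j')-l(x;\theta_j)]$, $\bar g=g-g_0$ and $m'=m-G/2$.
\STATE Draw $\mathrm{Poisson}(m)$ observations. Keep each $x$ with probability $(m'-\bar g(x)/2)/m$.
\STATE Accept with probability
\[
\min\Big\{1,\ e^{b+g_0}\prod_{x\text{ kept}}\frac{m'+\bar g(x)/2}{m'-\bar g(x)/2}\Big\}.
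\]
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

\begin{theorem}\label{thm:upper}
COMET is exact and reversible, with budget $m$. If $m\ge C(D+J)$, then
\[
\trel\le C^K\beta^{d/2}e^{CD^2/m}.
\]
Under (A3), for any $\epsilon>0$ the last factor can be replaced by $\exp\{(1+\epsilon)\sigma^2D^2/(8m)\}$.
\end{theorem}

The starting point is a cancellation. Since $\sum_{j\in I_k}\beta_j(\theta_j-y)=0$, Taylor expansion at $y$ and at $\theta_k$ gives, for every observation $x$,
\begin{equation}\label{eq:cancel}
\big|g(x)-\rho_k[l(x;y)-l(x;\theta_k)]\big|\le MQ.
\end{equation}
The length of the jump enters only through the small weight $\rho_k$. By (A1), $g(x)$ lies in the interval of line 6, so $|\bar g|\le\min(G,|g|)$.

Let $\Gamma=b+Pg$, which is the full-data log Metropolis--Hastings ratio, and let $v=P\bar g^2/m$. The next lemma is proved in the appendix.

\begin{lemma}\label{lem:test}
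Let $\alpha$ be the acceptance probability of a proposal with $G\le m/2$. The reverse proposal has acceptance probability $e^{-\Gamma}\alpha$, and
\begin{align}
\alpha&\ge c\min\{1,e^{\Gamma-Cv}\},\label{eq:acc1}\\
\alpha&\ge\min\{1,e^\Gamma\}\exp\{-(1+CG/m)v/8-C\sqrt v\}.\label{eq:acc2}
\end{align}
\end{lemma}

For $k<K$ the proposal is a linear involution, so it preserves volume. It also preserves $G$. Exactness and reversibility follow.

To bound $\trel$, put $\kappa=2M$, $\nu_w^a=\mathcal N(a,I/(\kappa w))$, $\nu_w^*=\nu_w^{\theta^*}$ and $\zeta_w=Z_w(\kappa w/2\pi)^{d/2}$. We have $0\le U(\theta)\le M|\theta-\theta^*|^2/2$. With (A2), this gives a constant $\Lambda$ such that, for $w\ge w'\ge1$,
\begin{equation}\label{eq:Lambda}
1\le\zeta_w\le\Lambda,\qquad \nu_w^*\le\Lambda\pi_w,\qquad \pi_w\le\Lambda(w/w')^{d/2}\pi_{w'}.
\end{equation}
A \emph{cloud} on an index set $I$ is the vector $(\delta_j)_{j\in I}$ obtained by drawing independent points from $\nu^0_{\beta_j}$ and subtracting their weighted mean. It is independent of that mean.

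\begin{lemma}\label{lem:cloud}
Let $W=\sum_{j\in I}\beta_j$. Let $y$ be independent of the cloud, with law at most $A\pi_W$. For $I'\subseteq I$, the law of $(y+\delta_j)_{j\in I'}$ is at most $A\Lambda^{|I'|+1}\bigotimes_{j\in I'}\pi_{\beta_j}$.
\end{lemma}

\begin{proof}
It suffices to take $y\sim\pi_W$. First let $I'=I$. At a point $(\theta_j)$ with weighted mean $\bar\theta$, the density is
\[
\zeta_W^{-1}\exp\Big\{-WU(\bar\theta)-\frac\kappa2\sum_j\beta_j|\theta_j-\bar\theta|^2\Big\}\prod_j\Big(\frac{\kappa\beta_j}{2\pi}\Big)^{d/2}.
\]
By Taylor expansion the exponent is at most $-\sum_j\beta_jU(\theta_j)$. So the density is at most $\prod_j\Lambda\pi_{\beta_j}(\theta_j)$. For a proper subset $I'$, replace the points outside $I'$ by their weighted mean and give it their total weight. The result is a cloud on $|I'|+1$ indices. Apply the first case and integrate out the extra point.
\end{proof}

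\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $f$. Let $\E_k$ average over $\theta_k\sim\pi_{\beta_k}$, and put $V_k=\E(f-\E_kf)^2$. The Efron--Stein inequality gives $\Var f\le\sum_kV_k$. Let $\cE_k$ be the stationary mean squared change of $f$ under move $k$, so that $\cE(f)=\sum_k\cE_k/(2K)$.

\emph{A path that resets replica $k$.} Take $\omega\sim\Pi$, a point $\xi\sim\nu^*_{\beta_k}$ and a cloud on $I_k$, all independent. For $k<K$, perform three stages.
\begin{enumerate}
\item For $j\in I_k$ in increasing order, replace $\theta_j$ by $\xi+\delta_j$.
\item Apply the exchange. Replica $k$ is now at $\xi$, and replica $j\in I_k$ is at $\theta_k+\delta_j$.
\item For $j\in I_k$ in decreasing order, restore the original $\theta_j$.
\end{enumerate}
For $k=K$, simply move $\theta_K$ to $\xi$. In both cases the endpoint $\omega^\xi$ is $\omega$ with $\theta_k$ replaced by $\xi$.

The event $\cG=\{\kappa\beta_k|\xi-\theta^*|^2+\kappa Q\le2dJ\}$ is independent of $\omega$, and it has probability at least $1/2$ by Markov's inequality. Since $f(\omega^\xi)$ does not depend on $\theta_k$,
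\begin{equation}\label{eq:reset}
V_k\le2\,\E\big[\one_\cG\,(f(\omega)-f(\omega^\xi))^2\big].
\end{equation}

\emph{Acceptance along the path.} On $\cG$ we have $G\le C(\rho_k+J)$, so our hypothesis on $m$ makes $G/m$ as small as we wish. By \eqref{eq:cancel} and (A1),
\[
\Gamma\ge(\rho_k-1)_+U(\theta_k)-CJ,\qquad v\le G^2/m\le C(\rho_k^2/m+J).
\]
The $-1$ accounts for $b$ when $k=K$. Hence \eqref{eq:acc1} bounds the acceptance probability below by $\alpha_*=e^{-CJ-CD^2/m}$.

Under (A3) we can improve $\alpha_*$. Fix a small $\eta>0$. If $U(\theta_k)\ge\eta$ and $m\ge CD/\eta$, then \eqref{eq:acc1} gives $\alpha\ge e^{-CJ}$. If $U(\theta_k)<\eta$, then $\theta_k$ is within $C\sqrt\eta$ of $\theta^+$ or $\theta^-$. By (A1), the points $\theta^\pm$ are bounded and $l+|\theta|^2/2$ has bounded gradient. So $l(\cdot;\theta^*)-l(\cdot;\theta_k)$ has mean in $[0,\eta)$ and standard deviation at most $\sigma+C\sqrt\eta$. Then \eqref{eq:cancel} gives
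\[
(Pg^2)^{1/2}\le D(\sigma+C\sqrt\eta)+C\sqrt{DJ}+CJ.
\]
Now use $|\bar g|\le|g|$, $m\ge D+J$ and \eqref{eq:acc2}. For $\eta$ small enough, we may take
\[
\alpha_*=\exp\{-CJ-(1+\epsilon)\sigma^2D^2/(8m)\}.
\]

\emph{The recursion.} Consider a step of stage 1 or 3 that changes replica $j$. Just before and just after it, at most $j-k$ members of $I_k$ are away from their original positions. By Lemma~\ref{lem:cloud}, \eqref{eq:Lambda} and $W_k\ge\beta_j$, both states have law at most $A_j\Pi$, where
\[
A_j=\Lambda^{j-k+3}(\beta_k/\beta_j)^{d/2}.
\]
The function $\E_jf$ takes the same value at the two states. So the step changes $f$ by at most $2\sqrt{A_jV_j}$ in $L^2$.

The state before stage 2 has law at most $\Lambda^{K-k+3}\beta_k^{d/2}\Pi$. On $\cG$, that stage therefore contributes at most $(\Lambda^{K-k+3}\beta_k^{d/2}\cE_k/\alpha_*)^{1/2}$ in $L^2$. The same bound holds for $k=K$ up to a constant, because on $\cG$ the density of $\xi$ is at most $C\beta_K^{d/2}$ times the proposal density.

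Put $u_k=(V_k/\beta_k^{d/2})^{1/2}$ and $u_*=\max_k(\cE_k/\alpha_*)^{1/2}$. From \eqref{eq:reset} and the triangle inequality,
\[
u_k\le\sum_{j>k}C^{j-k}u_j+C^{K-k+1}u_*.
\]
Downward induction gives $u_k\le(2C)^{K-k+1}u_*$. Summing $V_k$ over $k$ and using $J\le K$ proves the theorem.
\end{proof}

\subsection{COMET in practice}

A convenient ladder takes two copies of each of the weights $\beta,\beta/2,\beta/4,\dots$, stopping in $[1,2)$. Then $D<2$ and $J\le2$. Apart from permutations and the refresh of the hottest replica, the only move is
\[
(\theta;\ y+\delta,\ y-\delta)\longmapsto(y;\ \theta+\delta,\ \theta-\delta).
\]
Theorem~\ref{thm:upper} gives a relaxation time polynomial in $\beta$ with a \emph{constant} mean batch size. This includes $\beta=n$, where the coldest replica targets the untempered posterior.

\section{Limits of mini-batch ladders}

\subsection{The lower bound}

Write $\btot=\sum_k\beta_k$.

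\begin{theorem}\label{thm:lower}
Assume (A3) and fix $\epsilon\in(0,1)$. Every exact sampler with budget $m$ satisfies
\begin{align}
\trel&\ge C^{-K}e^{-\Delta\btot}\exp\Big\{\frac{(1-\epsilon)\sigma^2D^2}{8(m+C\btot)}\Big\},\label{eq:exp}\\
\trel&\ge\frac cm\sum_k\beta_k^2e^{-\Delta\beta_k}.\label{eq:poly}
\end{align}
\end{theorem}

Let $W(\omega)=\sum_k\beta_k\one\{\theta_k\in A_+\}$ be the weight in one mode. We show that $W$ rarely jumps over a gap in its range. Such a bottleneck slows nonreversible chains as well.

\begin{lemma}\label{lem:gap}
In the setting of Theorem~\ref{thm:lower}, suppose an open interval of length $\ell$ contains no subset sum of the weights. For $\omega\sim\Pi$, the probability that $W(\omega)$ and $W(\omega')$ lie on opposite sides of it is at most
\[
C^K\exp\Big\{-\frac{(1-\epsilon)\sigma^2\ell^2}{8(m+C\btot)}\Big\}.
\]
\end{lemma}

\begin{proof}
We may assume $\ell\le\btot$. Let $t$ be the midpoint of the interval.

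\emph{A statistic that tracks $W$.} Put
\[
h=\frac{l(\cdot;\theta^+)-l(\cdot;\theta^-)-\Delta}{\sigma},\qquad \psi(\theta)=P[h\,l(\cdot;\theta)].
\]
Then $Ph=0$, $Ph^2=1$ and $|h|\le H:=4B/c_0$. The function $\psi$ is bounded and Lipschitz, and $\psi(\theta^+)-\psi(\theta^-)=\sigma$. Define $s$ and $r$ by
\[
s(\omega)=\sum_k\beta_k\big(\psi(\theta_k)-\psi(\theta^-)\big)-\sigma t=\sigma\big(W(\omega)-t\big)+r(\omega).
\]
Then $|r|\le C\sum_k\beta_k|\theta_k-\theta^\pm|$, where each sign is that of the cell containing $\theta_k$. Conditioned on $A_\pm$, the law $\pi_w$ has density at most $Cw^{d/2}e^{-c_0w|\theta-\theta^\pm|^2}$. Hence $\E e^{u|r|}\le C_1^Ke^{C_1u^2\btot}$ for all $u>0$. Since $|W-t|\ge\ell/2$,
\begin{equation}\label{eq:tail}
\max\big\{\E e^{-u|s|},\ \Prob(|r|\ge\sigma\ell/2)\big\}\le C_1^K\exp\{C_1u^2\btot-u\sigma\ell/2\}.
\end{equation}

\emph{An identity forced by exactness.} For real $|z|<1/H$, the law $(1+zh)P$ is a limit of empirical distributions on the support of $P$. By continuity, the sampler is exact for it. Its target is proportional to $e^{zs}\Pi$. So for every bounded $\varphi$,
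\begin{equation}\label{eq:identity}
\E\Big[e^{zs(\omega)}\prod_{i\le N}\big(1+zh(X_i)\big)\,\varphi(\omega')\Big]=\E\big[e^{zs(\omega')}\varphi(\omega')\big],
\end{equation}
where both expectations refer to the original data. By \eqref{eq:budget}, both sides are entire in $z$. Thus \eqref{eq:identity} holds for all complex $z$.

\emph{Inversion.} Put $\eta=\epsilon/4$, $\bar m=m+C_2\btot$, $u=\sigma\ell/(2\bar m)$ and $V=(1+3\eta)\bar m$. Choose $C_2$ so large that $uH\le\eta$ and $C_1\btot\le\eta\bar m/2$. We may assume $\bar mu^2\ge1$, since otherwise the claim is trivial.

For $z=\pm u+iy$ we have $|1+zh|\le1\pm uh+y^2h^2/(2-2\eta)$. So \eqref{eq:budget} gives
\begin{equation}\label{eq:modulus}
\E\Big[\prod_{i\le N}|1+zh(X_i)|\ \Big|\ \omega\Big]\le e^{(1+2\eta)\bar my^2/2}.
\end{equation}
Define the real random variable
\[
Y=\frac1{2\pi i}\int_{u-i\infty}^{u+i\infty}e^{zs(\omega)+Vz^2/2}\prod_{j\le N}\big(1+zh(X_j)\big)\frac{dz}z.
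\]
By \eqref{eq:modulus} we may integrate \eqref{eq:identity} along this line. This yields
\[
\E[Y\mid\omega']=\frac1{2\pi i}\int_{u-i\infty}^{u+i\infty}e^{zs(\omega')+Vz^2/2}\frac{dz}z=\Phi\big(s(\omega')/\sqrt V\big),
\]
where $\Phi$ is the standard normal distribution function.

When $s(\omega)\le0$, we bound the integral defining $Y$ directly. When $s(\omega)>0$, we first move the line to $\operatorname{Re}z=-u$, which picks up the residue $1$. In both cases, \eqref{eq:modulus} and $|z|\ge u$ give
\[
\E\big[\,|Y-\one\{s(\omega)>0\}|\ \big|\ \omega\big]\le\frac{e^{Vu^2/2-u|s(\omega)|}}{u\sqrt{2\pi\eta\bar m}}.
\]
Also $1-\Phi(x/\sqrt V)\le e^{Vu^2/2-ux}$. Therefore
\begin{align*}
\Prob\big(s(\omega)\le0<s(\omega')\big)
&\le\E\big[\one\{s(\omega')>0\}(1-Y)\big]+\E\big|Y-\one\{s(\omega)>0\}\big|\\
&\le Ce^{Vu^2/2}\,\E e^{-u|s|}.
\end{align*}
By stationarity, the opposite crossing has the same probability. The signs of $s$ and $W-t$ agree unless $|r|\ge\sigma\ell/2$. So by \eqref{eq:tail}, the probability in the lemma is at most
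\[
C^K\exp\{(1+4\eta)\bar mu^2/2-\bar mu^2\}.
\]
Since $\bar mu^2/2=\sigma^2\ell^2/(8\bar m)$, this is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $k$ attain the maximum in the definition of $D$. The interval $(\sum_{j>k}\beta_j,\ \beta_k)$ has length $D$ and contains no subset sum. Let $f=\one\{W\ge\beta_k\}$. We have $\pi_w(A_+)\ge c$ and $\pi_w(A_-)\ge ce^{-w\Delta}$. Placing all replicas in one cell, and then in the other, shows that $\Var f\ge C^{-K}e^{-\Delta\btot}$. Lemma~\ref{lem:gap} bounds $\cE(f)$, and \eqref{eq:exp} follows.

For \eqref{eq:poly}, write $s=s(\omega)$, $s'=s(\omega')$ and $S=\sum_{i\le N}h(X_i)$. Then $\E[S\mid\omega]=0$ and $\E S^2=\E N\le m$. Differentiating \eqref{eq:identity} at $z=0$ gives $\E[s+S\mid\omega']=s'$. Hence
\[
\cE(s)=\E[(s'-s)s']=\E[Ss']=\E[S(s'-s)]\le\sqrt{2m\,\cE(s)},
\]
so $\cE(s)\le2m$. Small fixed balls about $\theta^+$ and $\theta^-$ have $\pi_w$-mass at least $c$ and $ce^{-w\Delta}$ respectively, and the values of $\psi$ on them differ by at least $\sigma/2$. Thus $\Var s\ge c\sum_k\beta_k^2e^{-\Delta\beta_k}$.
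\end{proof}

\subsection{Pairwise samplers}

Call a sampler \emph{pairwise} if it picks one or two replicas from a fixed distribution and applies to them an exact sampler, with budget $m$, for those replicas alone. Random-scan parallel tempering has this form, whatever its local moves and exact swap test.

Put $\beta_{K+1}=0$, and let $\ell=\beta_k-\beta_{k+1}$ be the largest spacing. Under (A3), every pairwise sampler satisfies
\begin{equation}\label{eq:pair}
\trel\ge c\,e^{-\Delta\beta}\exp\{c\ell^2/(m+\beta)\}.
\end{equation}
To see this, let $f$ count the replicas $i\le k$ that lie in $A_+$. Then $\Var f\ge ce^{-\Delta\beta}$, and one move changes $f$ by at most two. Consider a move on the pair $i<j$, and the weight that this pair has in $A_+$.
\begin{itemize}
\item If $i\le k<j$, then $f$ changes only when that weight jumps over $(\beta_j,\beta_i)$.
\item If $j\le k$, it must jump over $(0,\beta_j)$ or $(\beta_i,\beta_i+\beta_j)$.
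\end{itemize}
A move of a single replica $i\le k$ must jump over $(0,\beta_i)$, and no other move changes $f$. All these intervals have length at least $\ell$. Lemma~\ref{lem:gap}, applied to at most two replicas, gives \eqref{eq:pair}.

\subsection{Geometric ladders and the number of replicas}

We now use the scaling of \cite{LW}. Let $m=n^\tau$ and $\beta=n^\lambda$ with $\tau/2<\lambda<\tau<1$. Let $n\to\infty$ along data sets that satisfy (A1)--(A3) with fixed constants.

\begin{corollary}\label{cor:two}
Suppose $\Delta=O(n^{-1/2})$. Fix $\gamma>1$, and let $\beta_k=\beta\gamma^{-(k-1)}$, stopping in $[1,\gamma)$.
\begin{enumerate}
\item If $\gamma\le2$, COMET has $\trel\le n^{O(1)}$. A budget of order $\log n$ already suffices.
\item If $\gamma>2$, then
\[
\inf\log\trel=(1+o(1))\,\frac{\sigma^2}8\Big(\frac{\gamma-2}{\gamma-1}\Big)^2n^{2\lambda-\tau},
\]
where the infimum is over all exact samplers with budget $m$. COMET attains this rate.
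\item For every $\gamma$, every pairwise sampler has $\log\trel=\Omega(n^{2\lambda-\tau})$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $D_k=\beta_k-\sum_{j>k}\beta_j$. Then $D_k-D_{k+1}=(\gamma-2)\beta_{k+1}$. So $D=\beta_K<2$ when $\gamma\le2$, and $D=((\gamma-2)\beta+\beta_K)/(\gamma-1)$ when $\gamma>2$. Moreover $K=O(\log n)$, $\btot=o(m)$ and $\Delta\btot=o(\beta^2/m)$. Apply Theorem~\ref{thm:upper}, \eqref{eq:exp} and \eqref{eq:pair}.
\end{proof}

\begin{corollary}\label{cor:count}
Suppose $\Delta\le1/\beta$, and allow any ladder with coldest weight $\beta$. The least number of replicas that permits $\trel\le n^{O(1)}$ is
\[
\log_2(\beta/\sqrt m)+O(\log\log\beta).
\]
Pairwise samplers need $\Omega(\beta/\sqrt{m\log\beta})$ replicas for polynomial time. On every ladder they satisfy $\trel\ge c\beta^3/(m^{3/2}\sqrt{\log\beta})$.
\end{corollary}

\begin{proof}
For sufficiency, halve the weights until they first fall below $\sqrt m$. Then $D\le\sqrt m$, and Theorem~\ref{thm:upper} applies. For necessity, the inequalities $\beta_k\le D+\sum_{j>k}\beta_j$ give $\beta\le2^{K-1}D$. If $K\le\log_2\beta$ and $\trel$ is polynomial, then \eqref{eq:exp} forces $D=O(\sqrt m\log\beta)$.

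For a pairwise sampler with polynomial $\trel$, \eqref{eq:pair} forces $\ell=O(\sqrt{m\log\beta})$. At least $\beta/(2\ell)$ of the weights are at least $\beta/2$. This gives the replica count. With \eqref{eq:poly} it also gives the last bound when $\trel\le\beta^3$, and otherwise that bound is trivial.
\end{proof}

The modes in the two mixture experiments of \cite{LW} are relabellings of one density. There $\sigma=0$, so those experiments would not reveal this bottleneck.

\section{The stocked ladder}

\subsection{Background}

On a ladder of logarithmic length, the factor $C^K$ in Theorem~\ref{thm:upper} is a polynomial whose degree depends on the model. The loss comes from gathering a group in the right mode before each exchange. We can avoid it by keeping enough replicas at each weight that suitable partners are almost always present.

Let $L=\lfloor\log_2\beta\rfloor$ and $R=L^3$. The \emph{stocked ladder} has rungs $j=0,\dots,L$, and rung $j$ holds $R$ replicas of weight $w_j=\beta2^{-j}$. On this ladder COMET makes three kinds of move. It transposes neighbours within a rung, which is always accepted. It exchanges the last replica of a rung with the first two of the next. It refreshes the last replica of rung $L$.

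\subsection{Analysis}

\begin{theorem}\label{thm:stock}
Assume only (A1) and (A2), and let $\beta\ge C$. On the stocked ladder, COMET with budget $L^3$ has $\trel\le\beta^2L^{C}$. Consequently, for every $m\ge L^3$ there is an exact sampler with budget $m$ and
\[
\trel\le C\big(1+\beta^2L^C/m\big).
\]
\end{theorem}

By \eqref{eq:poly}, under (A3) with $\Delta\le1/\beta$, no exact sampler on any ladder with coldest weight $\beta$ improves on this by more than logarithmic factors.

\begin{proof}
The second statement follows by grouping $\lfloor m/L^3\rfloor$ steps of the lazy chain into one iteration. To prove the first, we compare $\pi_w$ with a Gaussian mixture, on whose components the exchange acts exactly.

\emph{Gaussian components.} For $a\in\mathbb{R}^d$, put
\[
\tilde U(a)=\sup_\theta\Big\{U(\theta)-\frac\kappa2|\theta-a|^2\Big\},\qquad
\Xi(a,\theta)=\tilde U(a)+\frac\kappa2|\theta-a|^2-U(\theta).
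\]
Then $\tilde U\ge U$ and $\tilde U(\theta^*)=0$. The function $F=\kappa|\theta|^2/2-U$ has Hessian between $MI$ and $3MI$. In terms of its convex conjugate, $\Xi=F^*(\kappa a)+F(\theta)-\kappa a\cdot\theta$. Hence
\[
\frac{|\kappa a-\nabla F(\theta)|^2}{6M}\le\Xi(a,\theta)\le\frac{|\kappa a-\nabla F(\theta)|^2}{2M}.
\]
It follows that
\begin{equation}\label{eq:mix}
e^{-w\tilde U(a)}\nu_w^a(\theta)=\zeta_w\pi_w(\theta)e^{-w\Xi(a,\theta)},\qquad
c\le w^{d/2}\int e^{-w\Xi(a,\theta)}da\le C.
\end{equation}
Let $\chi_w(da)=w^{d/2}e^{-w\tilde U(a)}da$. By \eqref{eq:mix}, the mixture $\int\nu_w^a\,\chi_w(da)$ lies between $c\pi_w$ and $C\pi_w$. In particular, $\chi_w$ has mass at most $C$.

Fix $f$ with mean zero, and let $f_k$ be its conditional expectation given rungs $0,\dots,k$. The martingale decomposition and the Efron--Stein inequality give
\begin{equation}\label{eq:mart}
\Var f\le\sum_{k=0}^L\ \sum_{i\in\text{rung }k}\E\Var_i f_k,
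\end{equation}
where $\Var_i$ is the variance over replica $i$. Fix $k$ and $i$. The other replicas in rungs $0,\dots,k$ are drawn from their targets and will never move, so we omit them from the notation. With $\chi=\chi_{w_k}$,
\begin{equation}\label{eq:source}
\Var_if_k\le C\int\chi(da)\int\nu_{w_k}^a(d\theta)\,\big(f_k(\theta)-\nu^*_{w_k}f_k\big)^2.
\end{equation}

\emph{Marks.} Fix $a$ and put $p=1/(2\Lambda)$. By \eqref{eq:mix},
\[
\pi_{w_j}=p\,\nu^*_{w_j}+p\,e^{-w_j\tilde U(a)}\nu^a_{w_j}+\text{a nonnegative remainder}.
\]
Draw the replicas in rungs $j>k$ from this mixture. Mark those from the first component white and those from the second black. Call the joint law of their positions and marks $\Pi^a$.

Let $\cG$ be the event that each of these rungs has at least $pR(1-1/L)$ white replicas and at most $pR(1+1/L)$ black ones. Hoeffding's inequality gives $\Prob(\cG^c)\le2Le^{-2p^2L}$.

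\emph{The path.} Start replica $i$ at $\theta\sim\nu^a_{w_k}$, mark it black, and call this state $\omega_0$. On $\cG$, \emph{clear} replica $i$, where clearing a replica in rung $j$ is defined recursively.
\begin{itemize}
\item If $j=L$, replace it by a fresh draw from $\nu^*_{w_L}$ and mark it white.
\item If $j<L$, exchange it with a uniformly chosen ordered pair of white replicas in rung $j+1$. Mark it white and the pair black. Then clear the two members of the pair in turn.
\end{itemize}
This gives a path $\omega_0,\omega_1,\dots,\omega_{\rm end}$ with fewer than $2^{L+1}$ steps. At the end, the marks in rungs $j>k$ are as they were at the start. On $\cG^c$, obtain $\omega_{\rm end}$ by redrawing replica $i$ from $\nu^*_{w_k}$.

The exchange maps $\nu^a_{2w}\otimes\nu^*_w\otimes\nu^*_w$ exactly to $\nu^*_{2w}\otimes\nu^a_w\otimes\nu^a_w$. So, given the initial marks and the chosen indices, the positions at each time are independent, with the laws indicated by their current marks. White positions are functions of the initial white positions and the fresh draws only. Hence $\omega_{\rm end}$ does not depend on $\theta$, and
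\begin{equation}\label{eq:ends}
f_k(\theta)-\nu^*_{w_k}f_k=\E\big[f(\omega_0)-f(\omega_{\rm end})\mid a,\theta\big].
\end{equation}

At each exchange, $\kappa Q$ is chi-squared with $d$ degrees of freedom and is independent of $\theta$. Let $\cB$ be the event that $\cG$ fails or that some exchange has $Q>C_3L$. For $C_3$ large, a union bound gives $\Prob(\cB\mid a,\theta)\le e^{-cL}$.

\emph{Congestion.} We claim that, for every time $t$,
\begin{equation}\label{eq:cong}
\int\chi(da)\,\Prob(\cG,\ \omega_t\in\cdot\mid a)\le CR\,\Pi.
\end{equation}
For $t=0$, and for $k=L$, this follows from \eqref{eq:mix} and \eqref{eq:Lambda}. So let $t\ge1$ and $k<L$. Replica $i$ then has law $\nu^*_{w_k}\le\Lambda\pi_{w_k}$.

Call a replica \emph{pending} if it was initially white and is now black. Rung $j$ has a deterministic number $e_j\le2$ of pending replicas. They form a uniform subset of its initially white replicas, independently across rungs. Their total weight $w^\dagger=\sum_je_jw_j$ is at most $w_k$.

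Suppose rung $j$ initially had $n_j^\circ$ white and $n_j^\bullet$ black replicas. On $\cG$, the probability of the current mark vector, divided by its probability under $\Pi^a$, is
\[
\prod_{j>k}e^{e_jw_j\tilde U(a)}\binom{n_j^\bullet+e_j}{e_j}\Big/\binom{n_j^\circ}{e_j}
\ \le\ e^{w^\dagger\tilde U(a)}(1+C/L)^L\ \le\ Ce^{w^\dagger\tilde U(a)}.
\]
Given the marks, the positions have the same law as under $\Pi^a$. It remains to integrate over $a$, and there are two cases.

If $e_{k+1}=0$, then $w^\dagger\le w_k/2$. Since $\tilde U\ge U$,
\[
\int e^{w^\dagger\tilde U}d\chi\le w_k^{d/2}Z_{w_k/2}\le C.
\]
If $e_{k+1}\ge1$, then rung $k+1$ contains a black replica. Under $\Pi^a$, given the positions, this has probability at most $\sum_{i'\in\text{rung }k+1}e^{-w_{k+1}\Xi(a,\theta_{i'})}$. Now $e^{w^\dagger\tilde U(a)}\chi(da)\le w_k^{d/2}da$, so \eqref{eq:mix} bounds the integral by $CR$. This proves \eqref{eq:cong}.

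\emph{Comparison with the Dirichlet form.} Off $\cB$, each exchange $\omega\mapsto\omega'$ on the path has $G\le CL$ and $v\le C$. By \eqref{eq:acc1},
\[
\Pi(\omega)\,\alpha\ge c\min\{\Pi(\omega),\Pi(\omega')\}.
\]
The exchange preserves volume. So \eqref{eq:cong}, applied at times $t$ and $t+1$, bounds the density with which step $t$ uses a given triple of replicas by $CR\,\Pi(\omega)\alpha$.

For a refresh, (A1) and $w_L\in[1,2)$ give $\pi_{w_L}\le C\mathcal N(0,I)$. By \eqref{eq:acc1}, the density of accepted proposals is then at least $c\pi_{w_L}\ge c\nu^*_{w_L}$. So \eqref{eq:cong} gives the same comparison for refresh steps.

Step $t$ uses one of at most $R^3$ choices of replicas. Each choice is conjugate to a move of COMET by at most $3R$ neighbour transpositions within rungs. These transpositions preserve $\Pi$ and are themselves moves of COMET. By the triangle inequality and reversibility, the stationary mean squared change of $f$ for each choice is at most $CR^2K\cE(f)$. Therefore
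\[
\int\chi(da)\,\E\big[\one_{\cB^c}(f(\omega_{t+1})-f(\omega_t))^2\mid a\big]\le CR^6K\,\cE(f).
\]

Finally, split \eqref{eq:ends} according to $\cB$. Off $\cB$, apply Cauchy--Schwarz along the path. On $\cB$, apply Cauchy--Schwarz with $\Prob(\cB\mid a,\theta)\le e^{-cL}$, and note that $\omega_0$ and $\omega_{\rm end}$ have laws at most $C\Pi$ after integration against $\chi$. With \eqref{eq:source}, this gives
\[
\E\Var_if_k\le C4^LR^6K\,\cE(f)+Ce^{-cL}\Var f.
\]
Sum over the $K=R(L+1)$ replicas in \eqref{eq:mart}. For large $L$ we have $CKe^{-cL}\le1/2$, so the last term can be moved to the left side. Since $4^L\le\beta^2$, the theorem follows.
\end{proof}

\section{Conclusions and future work}

For exact mini-batch sampling, the overhang of a ladder matters more than its spacing. Geometric ladders work up to ratio two and fail beyond it, and they work only if replicas move in groups.

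The lower bounds concern the model of Section 3.1. The weights are fixed, observations are drawn with replacement, the batch size has light tails, and the only memory is the ladder itself. The bounds do not cover approximate samplers, cached batches, or the stored energy rings of MINTEE. They also exclude samplers that can scan the whole data set, which read less than ours once $\beta^2$ is much larger than $n$. It would be useful to know how much stored history is needed to remove the threshold.

Our constants may be exponential in $d$, and we have not optimized the logarithmic factors or tested COMET numerically. The rate $\beta^2/m$ is forced by nearly tied modes. We leave open whether a similar ladder achieves $\beta/m$ when one mode dominates.

\appendix
\section{Appendix}
\subsection{Proof of Lemma~\ref{lem:test}}

Put $u=\bar g/(2m')$. Since $G\le m/2$, we have $|u|\le2G/(3m)\le1/3$. Let $\mathsf P_\pm$ be the law of the Poisson process with intensity $m'(1\pm u)P$. The kept observations have law $\mathsf P_-$, and
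\[
Y:=\log\frac{d\mathsf P_+}{d\mathsf P_-}=\sum_{x\text{ kept}}\log\frac{1+u(x)}{1-u(x)}-P\bar g.
\]
Hence
\[
\alpha=\int\min\{d\mathsf P_-,\ e^\Gamma d\mathsf P_+\}.
\]
Reversing the proposal fixes $G$ and changes the signs of $b$, $g$ and $g_0$. It therefore interchanges $\mathsf P_+$ and $\mathsf P_-$, and its acceptance probability is $e^{-\Gamma}\alpha$.

Under $\mathsf P_-$, the mean and variance formulas for Poisson sums give $\E Y\ge-Cv$ and $\Var Y\le Cv$. By Chebyshev's inequality, $Y\ge-Cv-1$ with probability at least $1/2$. This proves \eqref{eq:acc1}.

For \eqref{eq:acc2}, let $\E_0$ and $\Var_0$ refer to the Poisson process with intensity $m'\sqrt{1-u^2}\,P$. Then
\[
\int\min\{d\mathsf P_-,d\mathsf P_+\}=\exp\big\{-m'P\big(1-\sqrt{1-u^2}\big)\big\}\ \E_0e^{-|Y|/2}.
\]
Expanding in $u$ gives
\[
m'P\big(1-\sqrt{1-u^2}\big)\le(1+CG/m)\frac v8,\qquad
|\E_0Y|\le Cm'P|u|^3\le\frac{CvG}m,\qquad
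\Var_0Y\le Cv.
\]
Jensen's inequality yields $\E_0e^{-|Y|/2}\ge\exp\{-CvG/m-C\sqrt v\}$. Since $\alpha\ge\min\{1,e^\Gamma\}\int\min\{d\mathsf P_-,d\mathsf P_+\}$, the bound \eqref{eq:acc2} follows. \qed

\end{document}
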